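# When Two-stage Robust Optimization with Fixed Mixed Integer Recourse Has an Exact Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear two-stage robust optimization with rational data and a mixed integer recourse problem whose matrix and costs are certain. For right-hand-side uncertainty, Zhao and Zeng proved that nested column-and-constraint generation is exact and finite. They assumed a quasiconvex recourse value, a complete recourse property, bounded scenarios, bounded integer recourse, and the existence of an optimal solution. We remove all five assumptions. A modified nested algorithm solves every instance of length $L$ with right-hand-side uncertainty in $2^{\mathrm{poly}(L)}$ iterations, and a finite optimum is attained at a point of polynomial size.

We then let uncertain parameters multiply first-stage variables. An exact algorithm still exists if no product pairs an unbounded factor with a continuous one. It is the nested algorithm, unless two continuous variables are multiplied, in which case we use real quantifier elimination. For each excluded type of product, with unbounded integer recourse, even the sign of the optimal value is undecidable. If all first-stage variables and parameters are integer, feasibility is NEXP-complete.

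**Key words:** two-stage robust optimization, mixed integer recourse, column-and-constraint generation, finite convergence, undecidability

## 1 Introduction

Robust optimization (RO) protects a decision against every scenario in a given set. In *two-stage RO* (Ben-Tal et al. 2004), a decision $y$ is taken first, a scenario $u$ is then revealed, and a recourse decision responds to both. If the recourse problem is a mixed integer program (MIP) with integer variables $z$ and continuous variables $x$, the model is

$$\mathrm{OPT}=\inf_{y\in\mathbb Y}\ cy+\sup_{u\in\mathbb U}\ \inf_{(z,x)\in\mathbb F(y,u)} dx+gz. \tag{1}$$

For continuous recourse, the standard exact method is *column-and-constraint generation* (Zeng and Zhao 2013). Zhao and Zeng (2012) extended it to MIP recourse by nesting one such procedure inside another. Their main theorem (Corollary 3) states that the nested algorithm reaches an optimal solution in finitely many iterations. It concerns right-hand-side uncertainty and rests on five assumptions:

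1. The recourse value is quasiconvex in the continuous part of $u$.
2. Every choice of $(y,u,z)$ leaves a feasible and bounded linear program in $x$.
3. The set $\mathbb U$ is bounded.
4. The set of integer recourse decisions is bounded.
5. An optimal $y$ with finite value exists.

Later algorithms exploit objective uncertainty (Kämmerling and Kurtz 2020, Arslan and Detienne 2022), binary uncertainty (Subramanyam 2022), or interdiction constraints (Lefebvre et al. 2023). Wang and Zeng (2023) give variants for mixed integer decision-dependent uncertainty sets. Two results from logic are also relevant. With right-hand-side uncertainty, the mere computability of OPT follows from mixed real-integer quantifier elimination (Weispfenning 1999). Pure integer programs with a fixed number of quantifier blocks over intervals lie in the polynomial hierarchy, even if the intervals are unbounded (Chistikov and Haase 2017). Neither result allows $u$ to multiply $y$.

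The closest recent work is the classification by Poss et al. (2026), whose model does allow such products. For unbounded problems with integer recourse and a decision-independent uncertainty set, they record $\Sigma_3^p$-hardness and leave membership open. This gap occurs in all four combinations of continuous or integer $y$ with continuous or integer $u$. Their undecidability results require $\mathbb U$ to depend on $y$.

In this paper, we determine how far the theorem of Zhao and Zeng extends when the recourse matrix and costs are certain. We make three contributions.

(i) For right-hand-side uncertainty, we give an exact nested algorithm that needs none of the five assumptions and stops after $2^{\mathrm{poly}(L)}$ iterations. The decision problem is $\Sigma_3^p$-complete.

(ii) We identify the types of products $u_iy_j$ for which an exact algorithm exists when integer recourse may be unbounded. They are precisely those that do not pair an unbounded factor with a continuous one.

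(iii) We answer the membership question of Poss et al. Their two unbounded cases with continuous $u$ are undecidable. The two with integer $u$ are NEXP-hard, and hence lie outside $\Sigma_3^p$ unless $\mathrm{NEXP}=\Sigma_3^p$.

Our results are theoretical. The algorithm uses worst-case bounds and tolerances, and we make no claim about its practical speed.

Section 2 proves the existence of optimal solutions and reduces the model to a bounded one. Section 3 develops the algorithm. Section 4 shows its limits, and Section 5 concludes.

## 2 Two-stage Robust Optimization with Unbounded MIP Recourse

We consider (1) with

$$\mathbb Y=\{y\in\mathbb R^m_+\times\mathbb Z^{m'}_+:Ay\ge b\},\qquad \mathbb U=\{u\in\mathbb Z_+^q\times\mathbb R_+^{q'}:Hu\le a\},$$

$$\mathbb F(y,u)=\Big\{(z,x)\in\mathbb Z^n\times\mathbb R^p:\ Ex+Gz\ge f-Ru-D_0y-\sum_{i\ge1}u_iD_iy\Big\}.$$

Any restriction on $z$ or $x$ alone is included among the rows of $\mathbb F$. The data are rational, and we scale them to integers. We take $\mathbb Y$ and $\mathbb U$ to be nonempty, which two MIPs can check. An infeasible minimization problem has value $+\infty$.

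We say that the *product* $u_iy_j$ occurs if column $j$ of $D_i$ is nonzero. A variable is *bounded* if it is bounded on the linear relaxation of $\mathbb Y$ or $\mathbb U$, respectively. We will use two conditions.

- **(A)** A continuous $u_i$ is multiplied only by bounded variables $y_j$.
- **(B)** An unbounded $u_i$ is multiplied only by integer variables $y_j$.

Together they say that no product pairs an unbounded factor with a continuous one. Both hold in the model of Zhao and Zeng, which has no products.

Throughout, $L$ is the input length and $\|\cdot\|$ is the maximum norm. A quantity is *small* if its norm is at most $2^{\mathrm{poly}(L)}$. All polynomials are independent of the instance and come from Cramer's rule and Hadamard's inequality, so all our bounds are computable. We need the following standard fact (cf. Schrijver 1986, Section 17.1).

**Lemma 1.** *Let $B$ be an integer matrix with $\nu$ columns whose subdeterminants are at most $\Delta\ge1$ in absolute value, and let $b'$ be a real vector. Every solution of $B\xi\ge b'$ can be written as $\xi=\xi'+r$, where $r$ is integer, $Br\ge0$, $B\xi'\ge b'$, and $\|\xi'\|\le\nu\Delta(1+\|b'\|)$.*

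*Proof.* The polyhedron is the sum of a convex hull of basic solutions and the cone $\{r:Br\ge0\}$. The basic solutions have norm at most $\nu\Delta\|b'\|$, and the cone is generated by integer vectors of norm at most $\Delta$. By Carathéodory's theorem, $\xi$ needs at most $\nu$ generators. Let $r$ collect the integer parts of their multipliers. □

Put $w=(y,\eta)$, $\ell(w)=cy+\eta$ and $\zeta=(z,x)$. Append the row $dx+gz\le\eta$ to the recourse constraints and write the result as

$$M\zeta\ge h(w,u),\qquad M=(M_z\ \ M_x). \tag{2}$$

From now on, $\Delta$ is a small bound on the subdeterminants of $M$. A *response* is a solution of (2) with $z$ integer, and $w$ *covers* $u$ if a response exists.

For bounded right-hand sides, Lemma 1 confines $z$ to a finite set. The set of $w$ covering a given $u$ is therefore locally a finite union of polyhedra, and so it is closed. In particular, $w$ covers $u$ exactly when the recourse value is at most $\eta$. Hence

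$$\mathrm{OPT}=\inf_{w\in\mathbb W}\ell(w),\qquad \mathbb W=\{w\in\mathbb Y\times\mathbb R:\ w\text{ covers every }u\in\mathbb U\},$$

and $\mathbb W$ is closed.

Next we describe the unbounded part of $\mathbb U$. Let $\Omega$ contain one small integer generator of each extreme ray of its relaxation. Every $u\in\mathbb U$ is a small point of the relaxation plus a nonnegative combination of at most $q+q'$ members of $\Omega$. Given any integers $k_\omega\in[1,\Delta]$, we may round the multipliers down to multiples of $k_\omega$. This gives

$$u=u'+\sum_{\omega\in\Omega}t_\omega k_\omega\,\omega,\qquad t_\omega\in\mathbb Z_+,\quad u'\in\mathbb U_0:=\{u\in\mathbb U:\|u\|\le\rho_0\}, \tag{3}$$

where $\rho_0$ is small and independent of the $k_\omega$.

The difference $h_\omega(y)=h(w,u+\omega)-h(w,u)$ equals $-R\omega-\sum_i\omega_iD_iy$, with a zero appended for the cost row. If $w\in\mathbb W$, then

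$$M\zeta\ge h_\omega(y)\ \text{ has a real solution for every }\omega\in\Omega. \tag{4}$$

Otherwise Farkas' lemma gives $\pi\ge0$ with $\pi M=0$ and $\pi h_\omega(y)>0$. Then $w$ fails to cover $u+t\omega$ for large integers $t$.

Our first result replaces the assumption that an optimal solution exists. Its first step is a proximity argument in the manner of Cook et al. (1986). Its second step shortens the first-stage decision for all scenarios at once.

**Proposition 1.** *Assume (A). One can compute a positive integer $\rho_1$ and an integer matrix $B$, whose first columns correspond to $w$, such that the following statements hold whenever $\mathbb W\ne\emptyset$.*

*(i) The set $\mathbb W$ contains a point of norm at most $\rho_1$.*

*(ii) If the linear system*

$$Br\ge0,\qquad \ell(r_w)<0 \tag{5}$$

*is solvable, where $r_w$ is the $w$-part of $r$, then $\mathrm{OPT}=-\infty$. Otherwise OPT is attained at a point of $\mathbb W$ of norm at most $\rho_1$.*

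*We have $\log\rho_1\le\mathrm{poly}(L)$ if no unbounded $y_j$ occurs in a product, and $\log\rho_1\le2^{\mathrm{poly}(L)}$ in general.*

*Proof.* Let $I$ index the parameters that multiply some unbounded $y_j$. By (A), these parameters are integer. For $u\in\mathbb U_0$, obtain $\hat u$ by setting the coordinates outside $I$ to zero. Define

$$J=\{\hat u:u\in\mathbb U_0\},\qquad \Omega'=\{\omega\in\Omega:\omega_i\ne0\text{ for some }i\in I\}.$$

The vector $e(w,u)=h(w,u)-h(w,\hat u)$ depends on $w$ only through bounded variables. The same is true of $h_\omega(y)$ for $\omega\notin\Omega'$. There is thus a small $C_1$ with $\|e(w,u)\|\le C_1$ for all $w\in\mathbb Y\times\mathbb R$ and $u\in\mathbb U_0$.

Write $B\xi\ge b^0$ for the following system in $\xi=(w,(\zeta^j)_{j\in J},(\zeta^\omega)_{\omega\in\Omega'})$:

$$Ay\ge b,\quad y\ge0,\qquad M\zeta^j\ge h(w,j)\ \ (j\in J),\qquad M\zeta^\omega\ge h_\omega(y)\ \ (\omega\in\Omega').$$

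Its entries and dimensions are small. If $I=\emptyset$, then $J=\{0\}$ and $\Omega'=\emptyset$, so its dimensions are polynomial. Every $r$ with $Br\ge0$ vanishes on the bounded first-stage variables.

Fix $w\in\mathbb W$. For each $j\in J$, let $\zeta^j$ be a response to some $u\in\mathbb U_0$ with $\hat u=j$. For each $\omega\in\Omega$, let $\zeta^\omega$ solve (4). These choices define $\xi$, and their slacks satisfy

$$s^j:=M\zeta^j-h(w,j)\ge-C_1\mathbf 1,\qquad s^\omega:=M\zeta^\omega-h_\omega(y)\ge0.$$

Decompose any $u\in\mathbb U$ by (3) with all $k_\omega=1$. Put $j=\widehat{u'}$ and $\bar\zeta=\zeta^j+\sum_\omega t_\omega\zeta^\omega$. Then

$$M\bar\zeta-h(w,u)=s^j+\sum_\omega t_\omega s^\omega-e(w,u')\ge-2C_1\mathbf 1. \tag{6}$$

*Step 1: there is a response to $u$ near $\bar\zeta$.* Take any response $\zeta$ and let $\delta=\zeta-\bar\zeta$. It solves the following system in $\delta'$, where $M_l$ denotes a row of $M$:

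$$M_l\delta'\ge\min\{M_l\delta,2C_1\}\ \text{ if }M_l\delta\ge0,\qquad -M_l\delta'\ge0\ \text{ otherwise}.$$

By Lemma 1, $\delta=\delta^u+\tilde r$, where $\delta^u$ is a small solution and $\tilde r$ is an integer recession direction.

In rows of the first kind, (6) gives
$$M_l(\bar\zeta+\delta^u)\ge\min\{M_l\zeta,\ M_l\bar\zeta+2C_1\}\ge h_l(w,u).$$
In the other rows, $M_l\tilde r\le0$, so $M_l(\bar\zeta+\delta^u)\ge M_l\zeta$. Thus $\bar\zeta+\delta^u=\zeta-\tilde r$ is a response. Moreover, $\|M\delta^u\|\le C_2$ for a small $C_2$ independent of $w$ and $u$. The slack of this response is

$$s^j+\sum_\omega t_\omega s^\omega-e(w,u')+M\delta^u\ \ge 0. \tag{7}$$

*Step 2: shortening $w$.* Let $s=B\xi-b^0$ and $T=2C_1+C_2$. Apply Lemma 1 to $\xi$, with matrix $B$ and the small right-hand side $b^0+\min\{s,T\mathbf 1\}$. We obtain $\xi=\xi'+r$ with $\|\xi'\|\le\rho_1$, where $\rho_1$ has the stated size. Each slack of $\xi'$ is either at least its old value or at least $T$. In particular, $w'=w-r_w$ lies in $\mathbb Y\times\mathbb R$.

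Set $r^\omega=0$ for $\omega\notin\Omega'$. The corresponding slacks do not change, and neither does $e$. For $(w',u)$, consider

$$\bar\zeta+\delta^u-r^j-\sum_\omega t_\omega r^\omega.$$

Its $z$-part is integer, and its slack is the expression in (7) with the new slacks of $\xi'$ inserted.

Fix a row. If neither $s^j$ nor any $s^\omega$ with $t_\omega\ge1$ has decreased in this row, the expression remains nonnegative. Otherwise one of these new slacks is at least $T$. The new $s^j$ is at least $-C_1$ and all new $s^\omega$ are nonnegative, so the expression is at least $T-2C_1-C_2=0$. Hence $w'$ covers $u$. Since $r$ does not depend on $u$, we have $w'\in\mathbb W$, which proves (i).

Adding an integer vector $r$ with $Br\ge0$ to $\xi$ decreases no slack, so the same calculation gives $w+r_w\in\mathbb W$. If (5) is solvable, it has an integer solution, whose multiples show that $\mathrm{OPT}=-\infty$. Otherwise $\ell(w')\le\ell(w)$ in Step 2. Then OPT is the minimum of $\ell$ on the compact set $\{w\in\mathbb W:\|w\|\le\rho_1\}$. □

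Condition (B) plays the corresponding role for scenarios.

**Proposition 2.** *Assume (B), and let $w\in\mathbb Y\times\mathbb R$.*

*(i) We have $w\in\mathbb W$ if and only if $w$ covers $\mathbb U_0$ and (4) holds.*

*(ii) There is a small $C_3$, independent of $w$, with the following property. For any $\rho\ge\max\{1,\|w\|\}$, we have $w\in\mathbb W$ if and only if $w$ covers all $u\in\mathbb U$ with $\|u\|\le C_3\rho$.*

*Proof.* Each $\omega\in\Omega$ vanishes on the bounded parameters. By (B), $h_\omega(y)$ is therefore an integer vector.

Necessity in (i) was shown above. For sufficiency, a basic solution of (4) gives an integer $k_\omega\in[1,\Delta]$ and an integer vector $\zeta^\omega$ with $M\zeta^\omega\ge k_\omega h_\omega(y)$. Decompose $u$ by (3) with these $k_\omega$. Adding $\sum_\omega t_\omega\zeta^\omega$ to a response to $u'$ gives a response to $u$.

For (ii), take $C_3\ge\rho_0$. By (i), it remains to find an uncovered scenario of norm at most $C_3\rho$ when (4) fails for some $\omega$. In that case, a small integer extreme ray $\pi$ of $\{\pi\ge0:\pi M=0\}$ satisfies $\pi h_\omega(y)>0$, and hence $\pi h_\omega(y)\ge1$. Choose $u^0\in\mathbb U_0$ and $t=\lfloor|\pi h(w,u^0)|\rfloor+1$. Then $\pi h(w,u^0+t\omega)>0$, so $u^0+t\omega$ is not covered. Its norm is at most a small multiple of $\rho$. □

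## 3 Solving the Two-stage Robust Problem Exactly

In this section we assume (A) and (B). By Propositions 1 and 2, we may work on the compact sets

$$\mathbb B=\{w\in\mathbb Y\times\mathbb R:\|w\|\le\rho_1\},\qquad \mathbb U_1=\{u\in\mathbb U:\|u\|\le C_3\rho_1\}.$$

Compactness alone does not make the original algorithm finite. Consider

$$\min_{0\le y\le1}\ \max_{0\le u\le1}\ \min\{x:\ x\ge|y+u-z|,\ z\in\{0,1,2\}\}.$$

This instance satisfies all five assumptions except quasiconvexity, and every $y$ has worst-case cost $1/2$. Given finitely many scenarios, however, some $y$ keeps every $y+u$ away from the half-integers. Every master problem then has value below $1/2$, so the bounds never meet.

We therefore stop at a positive tolerance and recover the exact optimum afterwards. We also let the subproblem maximize constraint violation, which is continuous even when the recourse value is not.

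### 3.1 Solving the Violation Subproblem

Define

$$v(w,u)=\inf\{\tau\ge0:\ M\zeta+\tau\mathbf 1\ge h(w,u),\ \zeta\in\mathbb Z^n\times\mathbb R^p\}.$$

The definition immediately gives

$$|v(w,u)-v(w',u')|\le\|h(w,u)-h(w',u')\|. \tag{8}$$

Let $\bar h$ bound $\|h\|$ on $\mathbb B\times\mathbb U_1$. There, $\zeta=0$ and $\tau=\bar h$ are feasible. Applying Lemma 1 to $M\zeta\ge h-\tau\mathbf 1$, we may restrict $z$ to

$$\Phi=\{z\in\mathbb Z^n:\|z\|\le(n+p)\Delta(1+2\bar h)\}.$$

Thus $v=\min_{z\in\Phi}v_z$ on $\mathbb B\times\mathbb U_1$, where $v_z$ is the value of the linear program with $z$ fixed. By duality,

$$v_z(w,u)=\max\{\pi(h(w,u)-M_zz):\ \pi\ge0,\ \pi M_x=0,\ \pi\mathbf 1\le1\}. \tag{9}$$

In particular, the infimum defining $v$ is attained, and $v(w,u)=0$ exactly when $w$ covers $u$. Our subproblem is

$$\mathbf{SP}:\qquad V(w)=\max_{u\in\mathbb U_1}v(w,u).$$

By (8), the maximum is attained and $V$ is continuous. By Proposition 2, $\mathbb W\cap\mathbb B=\{w\in\mathbb B:V(w)=0\}$.

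The linear programs defining $v_z$ are always feasible and bounded, and $\Phi$ is finite. So **SP** can be solved by the inner procedure of Zhao and Zeng, which we recall.

**The Inner-Level Algorithm**

1. Set $\Phi'=\{0\}$.
2. Solve $\mathbf{MP_S}$: $\max_{u\in\mathbb U_1}\min_{z\in\Phi'}v_z(w,u)$. Let $u^*$ be a rational optimal solution and $UB$ its value.
3. Compute $v(w,u^*)$ and a minimizer $z^*\in\Phi$. If $v(w,u^*)=UB$, return $u^*$ and $UB$.
4. Add $z^*$ to $\Phi'$ and go to Step 2. □

Problem $\mathbf{MP_S}$ becomes a MIP when each $v_z$ is expressed through its KKT conditions. Valid linearization constants are computable, since the dual variables lie in $[0,1]$ and Cramer's rule bounds a basic primal optimum.

**Proposition 3.** *For rational $w\in\mathbb B$, the inner-level algorithm solves* **SP** *exactly in at most $|\Phi|$ iterations.*

*Proof.* We always have $v(w,u^*)\le V(w)\le UB$. If $z^*\in\Phi'$, then $UB\le v_{z^*}(w,u^*)=v(w,u^*)$, and the algorithm stops. □

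### 3.2 Recovering an Exact Solution

The next result limits the denominators that can occur in an optimal solution.

**Proposition 4.** *Suppose that no product has two continuous factors. One can compute an integer $\Theta\le2^{\mathrm{poly}(L+\log\rho_1)}$ such that*

$$\mathcal Z=\{(w,\tau):w\in\mathbb B,\ V(w)\le\tau\le1\}$$

*is a finite union of polytopes, each vertex of which is rational with a common denominator at most $\Theta$.*

*Proof.* In this proof, *short* means having encoding length polynomial in $L+\log\rho_1$. Fix the integer part of $y$. By (9), $V(w)>\tau$ holds exactly when, for some integer part of $u$ and some dual vertices $(\pi^z)_{z\in\Phi}$, the system

$$u\in\mathbb U_1,\qquad \pi^z(h(w,u)-M_zz)>\tau\quad(z\in\Phi) \tag{10}$$

can be solved for the continuous part of $u$. There are finitely many such choices. For each of them, (10) is linear in all remaining variables jointly, and each row is short.

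Eliminate the $q'$ continuous parameters. By Motzkin's transposition theorem, the projection is described by the nonnegative combinations of rows that cancel these parameters. A combination is strict if it uses a strict row. It suffices to take extreme rays of the cone of multipliers. These use at most $q'+1$ rows, with short multipliers, so the resulting inequalities are short.

The slice of $\mathcal Z$ is thus a union of relatively open cells in a finite arrangement of short hyperplanes. It is compact, so it is also the union of the closures of those cells. Their vertices are short by Cramer's rule. □

We call the vertices of these polytopes the *vertices of $\mathcal Z$*. The values of an integer linear form at two of them are either equal or at least $\Theta^{-2}$ apart.

We now use perturbation and continued fractions, as in exact linear programming by the ellipsoid method (Grötschel et al. 1988). Let $\mu$ be the dimension of $w$, and put

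$$K=2\rho_1\Theta^2+1,\qquad \tilde\ell(w)=K^\mu\ell(w)+\sum_{j=1}^\mu K^{\mu-j}w_j.$$

On the vertices, $\tilde\ell$ induces the lexicographic order of $(\ell,w_1,\dots,w_\mu)$. Indeed, a first difference with weight $K^i$ contributes at least $K^i\Theta^{-2}$. All later terms together contribute less than $2\rho_1K^i/(K-1)=K^i\Theta^{-2}$.

Finally, let

$$\Lambda=1+2\rho_1\|\tilde\ell\|_1,\qquad \epsilon=\frac1{16\rho_1\Lambda\Theta^5}.$$

**Proposition 5.** *Under the hypothesis of Proposition 4, let $w\in\mathbb B$ satisfy $V(w)\le\epsilon$ and $\tilde\ell(w)\le\tilde\ell(w')$ for all $w'\in\mathbb W\cap\mathbb B$. Then $\mathbb W\cap\mathbb B\ne\emptyset$. Rounding each coordinate of $w$ to the nearest fraction with denominator at most $\Theta$ gives a minimizer of $\ell$ on $\mathbb W\cap\mathbb B$.*

*Proof.* Write $(w,V(w))$ as a convex combination of vertices of $\mathcal Z$. Each vertex has $\tau=0$ or $\tau\ge1/\Theta$. The total weight $\lambda_1$ on vertices with $\tau>0$ is therefore at most $\epsilon\Theta<1$. So some vertex has $\tau=0$, and $\mathbb W\cap\mathbb B\neq\emptyset$.

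The vertices with $\tau=0$ give points of $\mathbb W\cap\mathbb B$, and every point of that set is a convex combination of them. The lexicographically first one, $w^\circ$, thus minimizes both $\ell$ and $\tilde\ell$ there. Let $\lambda_2$ be the total weight on the other vertices with $\tau=0$. Then

$$0\ge\tilde\ell(w)-\tilde\ell(w^\circ)\ge\lambda_2\Theta^{-2}-\lambda_1\Lambda.$$

It follows that $\lambda_2\le\epsilon\Lambda\Theta^3$, and

$$\|w-w^\circ\|\le2\rho_1(\lambda_1+\lambda_2)\le4\rho_1\Lambda\Theta^3\epsilon=\frac1{4\Theta^2}.$$

Distinct fractions with denominators at most $\Theta$ are at least $\Theta^{-2}$ apart. Hence rounding returns $w^\circ$. □

### 3.3 The Nested Algorithm

The outer level is an exchange method (Blankenship and Falk 1976). As in the original algorithm, its master problem holds one copy of the recourse variables for each generated scenario.

**The Nested Column-and-Constraint Generation Algorithm with Rounding**

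1. Compute $\rho_1$, $\mathbb U_1$, $\Phi$, $\Theta$, $\tilde\ell$ and $\epsilon$. Set $S=\emptyset$.
2. Solve
$$\mathbf{MP}:\quad\min\{\tilde\ell(w):\ w\in\mathbb B,\ \ M\zeta^u\ge h(w,u),\ \zeta^u\in\mathbb Z^n\times\mathbb R^p\ \ (u\in S)\}.$$
If it is infeasible, return $\mathrm{OPT}=+\infty$. Otherwise take a rational optimal $w$.
3. Call the inner-level algorithm to obtain $V(w)$ and a maximizer $u^*$.
4. If $V(w)>\epsilon$, add $u^*$ to $S$ and go to Step 2.
5. If (5) is solvable, return $\mathrm{OPT}=-\infty$. Otherwise round $w$ to $w^\circ=(y^\circ,\eta^\circ)$ by continued fractions, and return $y^\circ$ and $\mathrm{OPT}=\ell(w^\circ)$. □

**Theorem 1.** *Assume (A) and (B). Then (1) is infeasible, is unbounded, or has an optimal solution.*

*(i) If no product has two continuous factors, the nested algorithm determines which case holds. In the last case it returns the exact optimal value and a rational optimal solution. Its total number of outer and inner iterations is at most $2^{2^{\mathrm{poly}(L)}}$.*

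*(ii) If, in addition, no unbounded $y_j$ occurs in a product, the total is at most $2^{\mathrm{poly}(L)}$ and the returned solution has length $\mathrm{poly}(L)$. This includes every instance with right-hand-side uncertainty only.*

*(iii) If products with two continuous factors occur, the case can still be determined in finite time. When they exist, the optimal value and an optimal solution can be computed as real algebraic numbers.*

*Proof.* The three alternatives come from Proposition 1.

For (i) and (ii), **MP** is a relaxation of minimizing $\tilde\ell$ on $\mathbb W\cap\mathbb B$. If it is infeasible, then $\mathbb W=\emptyset$ by Proposition 1(i). If Step 5 is reached, Proposition 5 applies, and the output is correct by Proposition 1(ii).

Suppose that $u^*$ is added at the iterate $w$. Then $v(w,u^*)>\epsilon$, whereas $v(w,u)=0$ for every earlier $u\in S$. The map $h(w,\cdot)$ has Lipschitz constant at most $C_4\rho_1$, with $C_4$ small. By (8), the generated scenarios are pairwise more than $\epsilon/(C_4\rho_1)$ apart. They lie in a cube of side $C_3\rho_1$, so there are at most

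$$\big(1+C_3C_4\rho_1^2/\epsilon\big)^{q+q'}$$

of them. Together with Proposition 3, this bounds the total number of iterations by $2^{\mathrm{poly}(L+\log\rho_1)}$. The output has norm at most $\rho_1$ and denominator at most $\Theta$. The two bounds on $\rho_1$ now give (i) and (ii).

For (iii), the integer coordinates in $\mathbb B$, $\mathbb U_1$ and $\Phi$ range over known finite sets. We can therefore write a first-order formula over the real field, with rational coefficients, that defines the compact set $\mathbb W\cap\mathbb B$. Quantifier elimination (Tarski 1951) decides whether this set is empty. If it is not, the same method computes the lexicographically first minimizer of $\ell$, which is algebraic. Testing (5) completes the algorithm. □

**Corollary 1.** *For the class in Theorem 1(ii), deciding whether $\mathrm{OPT}\le\gamma$ for a given rational $\gamma$ is $\Sigma_3^p$-complete. The same holds for its subclass without products.*

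*Proof.* We have $\mathrm{OPT}\le\gamma$ exactly when some $w\in\mathbb W\cap\mathbb B$ of polynomial length exists and either $\ell(w)\le\gamma$ or (5) is solvable. Here (5) has polynomial size.

If a guessed $w\in\mathbb B$ is not in $\mathbb W$, one of the systems (10) is solvable with $\tau=0$. Maximizing the common slack of its strict rows gives a vertex, and hence an uncovered scenario, of polynomial length. It is thus enough to quantify universally over scenarios of polynomial length. The existence of a response is in NP, which proves membership.

Hardness follows in the usual way, by writing the clauses of an $\exists\forall\exists$ 3-CNF sentence as inequalities in binary $y$, $u$ and $z$. □

**Remark 1.** *Taking $\mathbb Y$ to be one rational point, Theorem 1 computes the exact value of a mixed integer sup–min problem, even when no worst-case scenario exists.*

## 4 The Limits of Exact Algorithms

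We now show that neither (A) nor (B) can be dropped, and that the larger solutions allowed in Theorem 1(i) really occur. The reductions use unbounded integer recourse variables.

### 4.1 A Recourse Problem That Compares Signs

For real $\alpha$, $\beta$ and $t\ge0$, consider the following system in integers $z$ and $\sigma$:

$$\mathbf{Sign}(\alpha,\beta,t):\qquad 0\le z\le t,\quad 0\le\sigma\le1,\quad \alpha,\beta\in[\sigma-1-z,\ \sigma+z].$$

**Lemma 2.** *This system is feasible if $\alpha\beta\ge0$ and $|\alpha|,|\beta|\le\max\{1,t\}$. It is infeasible if $\alpha\beta<0$ and $t<1$.*

*Proof.* In the first case, take $z=\lfloor t\rfloor$, with $\sigma=1$ if $\alpha,\beta\ge0$ and $\sigma=0$ otherwise. In the second case $z=0$, so $\alpha$ and $\beta$ would both have to lie in $[0,1]$ or both in $[-1,0]$. □

**Remark 2.** *Let $y,u\in[0,1]$ and take $\mathbf{Sign}(u-y,\,2uy-1,\,0)$ as the recourse problem. If $y\le1/2$, every $u\in(y,1)$ is uncovered. If $y>1/2$, feasibility means that the zeros $y$ and $1/(2y)$ coincide. The only feasible decision is $y=1/\sqrt2$, so algebraic numbers are needed in Theorem 1(iii).*

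### 4.2 Products of an Unbounded and a Continuous Factor

By the negative solution of Hilbert's tenth problem (Matiyasevich 1993), no algorithm decides whether a finite system of equations of the forms

$$X_i=1,\qquad X_i+X_j=X_k,\qquad X_iX_j=X_k \tag{11}$$

has a solution in positive integers. We first drop (A).

**Proposition 6.** *Feasibility of (1) is undecidable for $\mathbb U=[0,1]^2$, zero costs, pure integer recourse and unbounded first-stage variables. The first-stage variables may be all integer or all continuous. The same holds for $\mathbb U=\mathbb R^2_+$.*

*Proof.* Represent $X_i$ by a first-stage variable $y_i\ge1$. Add an integer recourse variable equal to $y_i$, which enforces integrality in either case. Add the linear equations of (11) as recourse rows. For each equation $X_iX_j=X_k$, add a copy of $\mathbf{Sign}(\alpha,\beta,t)$ with

$$\alpha=y_iu_1-u_2,\qquad\beta=y_ku_1-y_ju_2,\qquad t=(y_i+y_k)u_1+(1+y_j)u_2.$$

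If $y_k=y_iy_j$, then $\beta=y_j\alpha$ and $|\alpha|,|\beta|\le t$. By Lemma 2, this copy is feasible for every $u\ge0$.

Otherwise, choose $\kappa$ strictly between $y_i$ and $y_k/y_j$, and let $u=\lambda(1,\kappa)$. For sufficiently small $\lambda>0$, we have $u\in[0,1]^2$, $t<1$ and $\alpha\beta<0$. The copy is then infeasible.

The feasible first-stage decisions are therefore exactly the solutions of (11). □

If only (B) fails, Proposition 1 still guarantees that a finite optimum is attained. Nevertheless, it cannot be computed exactly.

**Proposition 7.** *Whether $\mathrm{OPT}<0$ is undecidable when $\mathbb Y$ is a continuous unit cube and $\mathbb U=\mathbb Z_+$. The same holds for $\mathbb U=\mathbb R_+$.*

*Proof.* We use first-stage variables $y_0,y_i,y_{ij}\in[0,1]$, with the intended meanings $y_i=1/X_i$ and $y_{ij}=y_iy_j$. The objective is $-y_0$. The recourse rows include $y_0\le y_i$ for all $i$, together with the following translations of the three forms in (11):

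$$y_i=1,\qquad y_{jk}+y_{ik}=y_{ij},\qquad y_{ij}=y_k.$$

For each $i$, add recourse variables $z,z'\in\mathbb Z$, $\sigma\in\{0,1\}$ and $x\in\mathbb R$, subject to

$$\begin{aligned}&x\le u-z',\qquad x\le z'+1-u,\\ &-x\le uy_i-z\le\sigma+x,\qquad uy_i-z\ge y_i-1+\sigma-x.\end{aligned} \tag{12}$$

For each pair $(i,j)$, add $\mathbf{Sign}(\alpha,\beta,t)$ with

$$\alpha=\frac{uy_{ij}-y_j}{2},\qquad \beta=\frac{uy_i-1}{2}-\alpha,\qquad t=\frac{uy_i}{2}.$$

Suppose that (11) has a solution. Give the variables their intended values and set $y_0=\min_iy_i>0$. For any real $u\ge0$, let $k$ be a nearest integer. Then (12) holds with $z'=\lfloor u\rfloor$, $x=|u-k|$ and $z=\lfloor ky_i\rfloor$, where $\sigma=0$ if $ky_i$ is an integer and $\sigma=1$ otherwise. This is because $ky_i-z$ is zero or lies in $[y_i,1)$, and $|uy_i-ky_i|\le x$.

Also, $\alpha=y_j\gamma$ and $\beta=(1-y_j)\gamma$, where $\gamma=(uy_i-1)/2$ satisfies $|\gamma|\le\max\{1,t\}$. Lemma 2 applies, so the decision is feasible and $\mathrm{OPT}<0$.

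Conversely, take a feasible decision with $y_0>0$. Suppose that $1/y_i$ is not an integer, and consider $u=\lceil1/y_i\rceil$. Then $1<uy_i<1+y_i$. The first line of (12) forces $x\le0$. The second then forces $z=1$, $\sigma=1$ and $uy_i-1\ge y_i$, a contradiction.

So $X_i=1/y_i$ is a positive integer. In scenario $u=X_i$, the copy of **Sign** for $(i,j)$ has $\beta=-\alpha$ and $t=1/2$. Lemma 2 forces $\alpha=0$, that is, $y_{ij}=y_iy_j$. The translated equations now show that $X$ solves (11). □

Each factor of a product is bounded or unbounded, and integer or continuous. This gives sixteen *types* of product, which our results classify as follows.

| $y_j$ \ $u_i$ | bounded integer | unbounded integer | bounded continuous | unbounded continuous |
|---|---|---|---|---|
| **bounded integer** | nested | nested | nested | nested |
| **unbounded integer** | nested | nested | undecidable | undecidable |
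| **bounded continuous** | nested | undecidable | algebraic | undecidable |
| **unbounded continuous** | nested | undecidable | undecidable | undecidable |

*Table 1: "Nested" refers to Theorem 1(i), and "algebraic" to Theorem 1(iii).*

**Theorem 2.** *Let $\mathcal T$ be a set of types. Consider all instances of (1), with possibly unbounded integer recourse, whose products have types in $\mathcal T$. If no type in $\mathcal T$ pairs an unbounded factor with a continuous one, a finite algorithm solves all these instances exactly. Otherwise no algorithm determines the sign of OPT on all of them.*

*Proof.* The first statement is Theorem 1. Proposition 6 treats the four types with $y_j$ unbounded and $u_i$ continuous, since there OPT is $0$ or $+\infty$. Proposition 7 treats the two types with $y_j$ bounded and continuous and $u_i$ unbounded. For the remaining type, move the bounds $y\le\mathbf 1$ in Proposition 7 from $\mathbb Y$ into the recourse rows. □

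### 4.3 Integer First-stage Variables and Parameters

When $y$ and $u$ are pure integer, Theorem 1(i) always applies. Our last reduction stores an exponentially long truth assignment in the residues of one integer, an encoding taken from Haase (2014). We show that a fixed linear recourse problem can read those residues.

**Proposition 8.** *Feasibility of (1) with pure integer $y$ and $u$ is NEXP-complete. It is NEXP-hard already for binary $u$, pure integer recourse and a single first-stage variable, which may be integer or continuous.*

*Proof.* For membership, guess an integer point $w\in\mathbb B$, which has exponentially many bits. This suffices by Proposition 1(i), because $\eta$ may be rounded up. Then check the conditions of Proposition 2(i). They consist of exponentially many linear systems and recourse problems. Eliminating $x$ through the extreme rays of its dual cone turns each recourse problem into an integer program of exponential length in $n$ variables. Kannan's (1987) algorithm solves it in time $n^{O(n)}$ times a polynomial in that length.

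For hardness, we use Succinct 3-SAT, which is NEXP-complete (Papadimitriou 1994, Chapter 20). The input is a circuit that returns the three literals of a clause when given its number in binary. By Ingham (1937), there is a constant $i_0$ such that every interval

$$P_i=\big((i+i_0)^3,\ (i+i_0+1)^3\big),\qquad i\ge0,$$

contains a prime. We associate $P_i$ with Boolean variable $i$.

Let $y\ge1$ be the first-stage variable. A scenario gives, in binary, a clause number and three moduli. Each modulus has the form $N=1+\sum_{j=0}^{k-1}2^ju_j$, where $k$ is polynomial and large enough to reach all the intervals in use. For each modulus, add integer recourse variables $z,z_j,r$ with

$$0\le z_j\le u_jy,\qquad 0\le z-z_j\le(1-u_j)y,$$

$$y=z+\sum_j2^jz_j+r,\qquad 0\le r\le N-1.$$

The first line says that $0\le z\le y$ and $z_j=u_jz$. The system is therefore solvable exactly when $y$ is an integer, and then $r=y\bmod N$.

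Expand the three remainders in binary recourse variables. With further binary recourse variables and the usual gate inequalities, require a Boolean circuit to accept the following statement:

> If the three moduli are primes in the intervals of the clause's three variables, then the clause is satisfied when remainder zero is read as true and every other remainder as false.

Such a circuit can be built in polynomial time, since primality is in P (Agrawal et al. 2004).

Given a satisfying assignment, the Chinese remainder theorem provides a feasible $y$. We choose $y\equiv0$ modulo each prime in $P_i$ if variable $i$ is true, and $y\equiv1$ otherwise. Conversely, given a feasible $y$, fix one prime in each $P_i$. The corresponding remainders define an assignment that satisfies every clause. □

**Remark 3.** *(i) With one modulus and the requirement $r=0$, every feasible $y$ is a multiple of $\mathrm{lcm}(1,\dots,2^k)$. Solutions can thus need exponentially many bits in $k$, so the length bound in Theorem 1(ii) requires its additional hypothesis.*

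*(ii) Propositions 6 and 8 use only nonnegative integer recourse variables. After adding coordinates fixed to one, their instances have the form studied by Poss et al. (2026). They therefore cover the four open unbounded cases described in Section 1.*

## 5 Conclusion

For rational data and right-hand-side uncertainty, nested column-and-constraint generation can be made exact and finite without any of the five original assumptions. Three changes suffice: a computable truncation, a subproblem that measures violation, and a final rounding step. When parameters multiply first-stage variables and integer recourse may be unbounded, an exact algorithm exists precisely for the product types that do not pair an unbounded factor with a continuous one.

Several questions remain. A practical implementation would need bounds and tolerances adapted to the instance. Uncertain recourse matrices and costs lie outside our classification. Finally, for continuous first-stage variables and unbounded integer parameters, we have shown that feasibility is NEXP-hard but have not determined its exact complexity.
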